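# Optimizing Embedology: The Largest Stable Rank of an Aperiodic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable Takens' theorem of Eftekhari, Yap, Wakin and Rozell requires a dynamical system to have large stable rank. Its authors asked whether the stable rank can be raised by optimizing the measurement functions, and suspected that it cannot. We show that it can, and we find the exact limit. For a bi-Lipschitz bijection without periodic points of a compact subset of Euclidean space, the supremum of the stable rank with $M$ consecutive delays, over all finite bi-Lipschitz families of measurement functions, is
$$\min\Big\{r_M,\ \sum_{m=0}^{M-1}e^{-2m\Lambda}\Big\}.$$
Here $\Lambda$ is the largest exponential rate of expansion or contraction, and $r_M$ does not depend on the system. We prove that $r_M=M/2+\Theta(\log M)$. The logarithm comes from rational frequencies with odd denominators. The upper bound also holds for maps with periodic points, and for such maps without a fixed point we find the supremum within a factor of four. With arbitrary integer delays, the stable rank never exceeds $(2M+2)/3$. Delays with no three-term arithmetic progression give a supremum of at least $2M/3$ on aperiodic systems with sufficiently small $\Lambda$. Our constructions do not control the number or the conditioning of the measurement functions.

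## 1 Introduction

### 1.1 Motivation and Contribution

Takens' theorem [2, 3] says that a generic scalar time series determines the state of a generic low-dimensional system. It gives no control on distances. Eftekhari, Yap, Wakin and Rozell [1] obtained such control for a measurement function drawn at random from the span of finitely many basis functions. Their guarantee is governed by the *stable rank*, a number between $1$ and the number of delays $M$. The larger it is, the more tightly the reconstructed distances concentrate.

The stable rank depends on the dynamics, which is given, and on the basis functions, which can be designed. The second open problem in [1, Section 5] asks whether optimizing the measurement functions can increase it. The authors suspected that it cannot, and noted that the question had not been studied rigorously.

We solve this optimization problem for every bi-Lipschitz system without periodic points, whether or not its attractor is a manifold. The answer is the smaller of two quantities. One is determined by the extreme Lyapunov exponent. The other is a ceiling common to all systems, which shows that the ideal of a stable rank close to $M$ [1, Remark 3.2] is unattainable for large $M$. Section 3 states the results, and the appendices contain the proofs.

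### 1.2 Delay-Coordinate Maps and Stable Rank

Let $\mathbb A\subset\mathbb R^N$ be the attractor, and let $\phi:\mathbb A\to\mathbb A$ advance the state by one sampling interval $T$. We write $x_m=\phi^{-m}(x)$ for $m\in\mathbb Z$. Collect $P$ basis functions into a map $H:\mathbb A\to\mathbb R^P$. A vector $\alpha\in\mathbb R^P$ defines the measurement function $\langle\alpha,H(\cdot)\rangle$. Its delay-coordinate map is
$$F_\alpha(x)=X\alpha,$$
where $X$ is the $M\times P$ matrix with rows $H(x_0),\dots,H(x_{M-1})$. With $Y$ formed likewise from $y$, the stable rank of the system is
$$\operatorname R_{H,M}=\inf_{x\ne y}\frac{\|X-Y\|_F^2}{\|X-Y\|^2}.$$
We study $\operatorname R^\star_M=\sup_H\operatorname R_{H,M}$. The supremum runs over all finite $P$ and all bi-Lipschitz $H$.

### 1.3 Simplified Main Result

Consider a smooth flow on a compact manifold. Let $\lambda$ be the largest absolute value of a Lyapunov exponent of an ergodic invariant measure. If the time-$T$ map has no periodic points, then
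$$\operatorname R^\star_M=\min\left\{r_M,\ \frac{1-e^{-2\lambda MT}}{1-e^{-2\lambda T}}\right\},\qquad r_M=\frac M2+\Theta(\log M).$$
The fraction is read as $M$ when $\lambda=0$. The dimension, volume and reach of the attractor do not enter.

The factor $1/2$ comes from pairs of states on the same trajectory, whose delay vectors share samples. Making all samples uncorrelated gives about $M/2$. One can do better by a logarithmic amount, and by no more, with suitably chosen correlations.

## 2 Background and Related Work

### 2.1 The Stable Takens' Embedding Theorem

Suppose that $\mathbb A$ is a smooth manifold and that $\alpha$ has independent standard Gaussian entries. Under regularity assumptions, [1, Theorem 3.1 and Remark A.1] show that with high probability
$$1-\delta\le\frac{\|F_\alpha(x)-F_\alpha(y)\|^2}{\|X-Y\|_F^2}\le1+\delta\qquad\text{for all }x\ne y,\tag{1}$$
provided that $\operatorname R_{H,M}$ exceeds a threshold of order $\delta^{-2}\dim(\mathbb A)$ times logarithmic factors. A version for strange attractors is [1, Theorem 3.2]. These results motivate our problem, but our proofs do not use them.

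### 2.2 Related Work

The closest earlier results are two computations for particular systems. Yap, Eftekhari, Wakin and Rozell [4, Lemma III.1] obtained the lower bound $M/2$ for a cyclic shift of coordinate vectors. For a rotation of the moment curve, [1, Lemma 4.2] gives a lower bound proportional to $M$ in a suitable range of parameters. Both papers note the upper bound $\min\{M,P\}$ and explain heuristically that large Lyapunov exponents should reduce the stable rank. This effect is the *irrelevance* of Casdagli et al. [5]. Periodic orbits are identified as an obstruction in [1, Remark 3.5].

Stable delay embeddings of linear systems were studied by Yap and Rozell [6] and, with uneven delays, by Ng and Kutz [7]. Topel [8] compares observables by an entropy criterion. To our knowledge, no earlier work determines $\operatorname R^\star_M$ or gives a universal upper bound below $\min\{M,P\}$.

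Our construction uses three familiar devices: adapted metrics in the manner of Mather [9], the feature map of the Gaussian kernel, and direct sums over many scales as in Assouad's embedding [10]. Narrow Gaussian features let an arbitrary aperiodic system imitate the shift example of [4]. The analysis of $r_M$ uses a Farey dissection, as in the circle method, and the large sieve.

### 2.3 Harmonic Analysis and Number Theory

Write $\mathbb T=\mathbb R/\mathbb Z$, $e(\theta)=e^{2\pi i\theta}$ and $\hat\mu(n)=\int e(n\theta)\,d\mu(\theta)$. We use the following classical facts.

* **Herglotz and Fejér–Riesz** [11]. A real positive definite sequence with value $1$ at $0$ is $\hat\mu$ for a symmetric probability measure $\mu$ on $\mathbb T$. A nonnegative trigonometric polynomial of degree less than $L$ equals $|\sum_{m=0}^{L-1}c_me(m\theta)|^2$. If it is even, the $c_m$ can be taken real.

* **The large sieve** [12]. If $f(\theta)=\sum_{m=0}^{L-1}c_me(m\theta)$, then
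$$\sum_{q\le Q}\ \sum_{\substack{a\bmod q\\ \gcd(a,q)=1}}|f(a/q)|^2\le(L+Q^2)\int_{\mathbb T}|f|^2\,d\theta.\tag{2}$$

* **Dirichlet's theorem** [13]. For real $s$ and $Q\ge1$, some reduced fraction $a/q$ with $1\le q\le Q$ satisfies $|s-a/q|\le1/(qQ)$.

* **Arithmetic sums** [13]. Möbius inversion for Euler's function $\varphi$ gives
$$\sum_{q\le Q,\ q\text{ odd}}\frac{\varphi(q)}{q^2}=\frac4{\pi^2}\log Q+O(1).\tag{3}$$
The Ramanujan sum $c_q(k)=\sum_{a\bmod q,\ \gcd(a,q)=1}e(ak/q)$ satisfies $|c_q(k)|\le\sum_{d\mid\gcd(q,k)}d$. Together with Gronwall's bound on divisor sums, this gives, uniformly for $1\le k\le M$,
$$\sum_{q\ge1}\frac{|c_q(k)|}{q^2}\le\frac{\pi^2}6\sum_{d\mid k}\frac1d=O(\log\log M).\tag{4}$$

## 3 Main Result

### 3.1 Systems and Dictionaries

Throughout, a *system* is a compact set $\mathbb A\subset\mathbb R^N$ with at least two points, together with a bi-Lipschitz bijection $\phi:\mathbb A\to\mathbb A$. It is *aperiodic* if $\phi$ has no periodic points. Its *exponent* is
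$$\Lambda=\lim_{n\to\infty}\frac1n\log\max\{\operatorname{Lip}(\phi^n),\operatorname{Lip}(\phi^{-n})\}\in[0,\infty).$$
The limit exists by submultiplicativity. For a diffeomorphism of a compact manifold, $\Lambda$ is the largest absolute value of a Lyapunov exponent of an ergodic invariant measure [14]. If a flow has no equilibria and at most countably many closed orbits, its time-$T$ map is aperiodic for all but countably many $T$.

A *dictionary* is a bi-Lipschitz map $H:\mathbb A\to\mathbb R^P$ with $P$ finite. This is assumption A1 of [1].

We allow any set $S$ of $M$ nonnegative integer delays. For $x,y\in\mathbb A$, define the Gram matrix
$$G_H(x,y)[m,m']=\big\langle H(x_m)-H(y_m),\,H(x_{m'})-H(y_{m'})\big\rangle,\qquad m,m'\in S.$$
Set
$$\operatorname R_{H,S}=\inf_{x\ne y}\frac{\operatorname{tr}G_H(x,y)}{\|G_H(x,y)\|},\qquad \operatorname R^\star_S=\sup_H\operatorname R_{H,S},\qquad \Sigma_S(\Lambda)=\min_{m'\in S}\sum_{m\in S}e^{-2\Lambda|m-m'|}.$$
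The subscript $M$ stands for $S=\{0,\dots,M-1\}$. This agrees with Section 1.2, and
$$\Sigma_M(\Lambda)=\sum_{m=0}^{M-1}e^{-2m\Lambda}.$$

For $r>0$, let
$$\mathcal K_r=\{G\succeq0:\ r\|G\|\le\operatorname{tr}G\}.$$
This is a closed convex cone. We have $\operatorname R_{H,S}\ge r$ exactly when every $G_H(x,y)$ lies in $\mathcal K_r$.

### 3.2 The Universal Ceiling

For a finite symmetric measure $\mu$ on $\mathbb T$ and an integer $k$, define a matrix indexed by $S$:
$$\begin{aligned}C_k(\mu)[m,m']&=4\int e((m-m')\theta)\sin^2(\pi k\theta)\,d\mu(\theta)\\&=2\hat\mu(m-m')-\hat\mu(m-m'+k)-\hat\mu(m-m'-k).\end{aligned}\tag{5}$$
It is the Gram matrix of the increments $U_m-U_{m+k}$ of a stationary sequence with spectral measure $\mu$.

**Definition 3.1 (Universal ceiling).** *A symmetric probability measure $\mu$ on $\mathbb T$ with $\mu(\{0\})=0$ is $r$-admissible for $S$ if $C_k(\mu)\in\mathcal K_r$ for every $k\ge1$. The ceiling $r_S$ is the supremum of those $r$ for which an $r$-admissible measure exists.*

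Clearly $1\le r_S\le M$. Three observations will be used repeatedly.

**(a)** Put $C_\infty(\mu)=[2\hat\mu(m-m')]_{m,m'\in S}$. If $\mu(\{0\})=0$, this is the Cesàro limit of the $C_k(\mu)$, by dominated convergence. Hence it lies in $\mathcal K_r$ whenever $\mu$ is $r$-admissible.

**(b)** For Lebesgue measure, $C_k=2I-A_k$. Here $A_k$ is the adjacency matrix of the graph on $S$ that joins delays differing by $k$. This graph is a disjoint union of paths. If the longest has $j$ vertices, then
$$\operatorname{tr}C_k=2M,\qquad\|C_k\|=2+2\cos\frac\pi{j+1}.\tag{6}$$
In particular, Lebesgue measure is $(M/2)$-admissible.

**(c)** If $\mu$ is $r$-admissible and $C_k(\mu)=0$ for some positive $k\in S-S$, then $r\le M/2$. Indeed, $\hat\mu(k)=1$, so $C_\infty(\mu)$ has a principal $2\times2$ submatrix with all entries equal to $2$. Its norm is therefore at least $4$, while its trace is $2M$.

### 3.3 Main Result

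**Theorem 3.1 (Optimal stable rank).** *For every system and every $M\ge1$,*
$$\operatorname R^\star_M\le\min\{r_M,\ \Sigma_M(\Lambda)\}.$$
*If the system is aperiodic, equality holds. If, in addition, $\mathbb A$ is a smooth submanifold without boundary and $\phi$ is a smooth diffeomorphism, then dictionaries of polynomials already give the same supremum.*

**Theorem 3.2 (Size of the ceiling).** *As $M\to\infty$,*
$$\frac M2+\frac14\log M-O(\log\log M)\ \le\ r_M\ \le\ \frac M2+\frac\pi2\log M+O(1).$$

Theorem 3.1 is proved in Appendices A and B, and Theorem 3.2 in Appendix C. A smooth bi-Lipschitz map of a compact manifold is a smooth embedding. The polynomial dictionaries in Theorem 3.1 therefore satisfy all of the assumptions A1–A3 of [1].

### 3.4 Observations and Interpretation

**Remark 3.1 (Scope of the stable Takens' theorem).** For every system with $\Lambda>0$, every dictionary and every $M$,
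$$\operatorname R_{H,M}\le\frac1{1-e^{-2\Lambda}}\le1+\frac1{2\Lambda}.$$
For a sampled flow, $\Lambda=\lambda T$. A hypothesis $\operatorname R_{H,M}\ge r>1$ thus forces $\lambda T\le1/(2(r-1))$, whatever the basis functions. For an aperiodic system, some pair $(H,M)$ has $\operatorname R_{H,M}>r$ if and only if $\Lambda<\frac12\log\frac r{r-1}$.

**Remark 3.2 (Redundancy and irrelevance).** Let $T\to0$ through values for which the sampled flow is aperiodic, with $\lambda MT\to w>0$. Then
$$\frac{\operatorname R^\star_M}M\longrightarrow\min\left\{\frac12,\ \frac{1-e^{-2w}}{2w}\right\}.$$
The two terms cross at the positive root $w\approx0.797$ of $w=1-e^{-2w}$. Below this window length, chaos does not lower the optimal stable rank. Dense sampling does not lower it either, because the dictionary may depend on $T$.

**Remark 3.3 (Meaning of the exact value).** Let $\alpha$ be standard Gaussian, and let $Q_{x,y}$ denote the ratio in (1). If $\sigma_i$ are the singular values of $(X-Y)/\|X-Y\|_F$, then
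$$\mathbb E\,e^{\tau Q_{x,y}}=\prod_i(1-2\tau\sigma_i^2)^{-1/2}$$
for $0<2\tau<\sigma_1^{-2}$, and the expectation is infinite for larger $\tau$. Hence $\operatorname R_{H,M}/2$ is the critical exponent for uniformly bounded exponential moments. Theorem 3.1 gives the supremum of this exponent over dictionaries for aperiodic systems.

**Remark 3.4 (What is not claimed).** Our dictionaries depend on $\phi$ and vary on very fine scales. We do not bound $P$ or their bi-Lipschitz constants. Both the threshold and the final isometry constants in [1, Theorem 3.1] depend on the regularity of $H$. We therefore do not claim that these dictionaries improve the distortion relative to $\|x-y\|$.

### 3.5 Extensions to Periodic Orbits and Uneven Delays

When periodic points are present, the shortest period gives one further restriction.

**Theorem 3.3 (Periodic orbits).** *Suppose that a system has periodic points and that their least period is $p\ge2$. Then*
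$$\tfrac14\min\{p,\Sigma_M(\Lambda)\}\le\operatorname R^\star_M\le\min\{p,\Sigma_M(\Lambda)\}.$$

The factor $1/2$ in the ceiling can be improved by spacing the delays unevenly. The gain is governed by the arithmetic progressions among them.

**Theorem 3.4 (Uneven delays).** *Let $S$ consist of $M\ge2$ nonnegative integers, and let $j$ be the length of the longest arithmetic progression in $S$. Then*
$$\frac M{1+\cos(\pi/(j+1))}\le r_S\le\min\left\{\frac{r_j}j\,M,\ \frac{2M+2}3\right\}.$$
*Every system satisfies $\operatorname R^\star_S\le r_S$, and every aperiodic system satisfies $\operatorname R^\star_S\ge\min\{r_S,\Sigma_S(\Lambda)\}$.*

*In particular, suppose that the system is aperiodic, that $S$ has no three-term progression, and that $\Lambda\max S\le1/5$. Then*
$$\frac{2M}3\le\operatorname R^\star_S\le\frac{2M+2}3.$$

These theorems are proved in Appendices D and E. By Theorems 3.2 and 3.4, a sequence of delay sets has $r_S/M\to1/2$ if and only if $j\to\infty$. By Szemerédi's theorem [15], this happens whenever $M\to\infty$ with $\max S=O(M)$. On the other hand, Behrend's sets [16] have no three-term progression and satisfy $\max S=M^{1+o(1)}$.

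## 4 Examples

### 4.1 Circle Rotation

Let $\phi$ be an irrational rotation of the unit circle in $\mathbb R^2$. Linear measurement functions give stable rank at most $2$ for every $M$. The system is aperiodic and $\Lambda=0$, so $\operatorname R^\star_M=r_M$. Optimizing the dictionary therefore improves the stable rank by an unbounded factor.

The moment curve of [1, Section 4.1] can be viewed as a complex dictionary for a circle rotation. Separating real and imaginary parts replaces each Gram matrix by its real part. This preserves the trace and does not increase the norm. The upper bound $M$ in [1, Lemma 4.2] thus improves to $M/2+O(\log M)$, for every $N$ and $T$.

### 4.2 Geodesic Flow

Consider the geodesic flow on the unit tangent bundle of a closed surface of curvature $-1$, smoothly embedded in some $\mathbb R^N$. Its Lyapunov exponents are $-1,0,1$, so $\Lambda=T$. The time-$T$ map is aperiodic unless $T$ is a rational multiple of the length of a closed geodesic. Outside this countable set,
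$$\operatorname R^\star_M=\min\left\{r_M,\ \frac{1-e^{-2MT}}{1-e^{-2T}}\right\}.$$
The value is the same for every such surface and every embedding.

## 5 Conclusions and Open Problems

For aperiodic systems with consecutive delays, the optimal stable rank depends only on $M$ and $\Lambda$. Several questions remain.

* Does $(r_M-M/2)/\log M$ converge? Its limit points lie in $[1/4,\pi/2]$.
* How many basis functions are needed to come within a given factor of the optimum?
* What is the exact optimum in the presence of periodic orbits? Theorem 3.3 leaves a factor of four, and for systems with a fixed point we prove only upper bounds.

## Appendix A. Proof of Theorem 3.1 (Optimal Stable Rank)

The theorem follows from two upper bounds and a construction.

**Lemma A.1.** *For every system, dictionary and delay set, $\operatorname R_{H,S}\le r_S$.*

*Proof.* Put $r=\operatorname R_{H,S}$. Since $r_S\ge1$, we may assume $r>1$. If $\phi$ has a fixed point $z$, choose $x\ne z$ and set $u_n=H(x_n)-H(z)$. Otherwise choose any $x$ and set $u_n=H(x_n)$. In both cases, $(u_n)_{n\in\mathbb Z}$ is bounded and not identically zero.

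For $\epsilon>0$, define
$$w_n=\frac{e^{-\epsilon|n|}}{\sum_le^{-\epsilon|l|}\|u_l\|^2},\qquad K_\epsilon(i,j)=\sum_nw_n\langle u_{n+i},u_{n+j}\rangle.$$
The kernel $K_\epsilon$ is real and positive semidefinite, with $K_\epsilon(0,0)=1$. Since $e^{-\epsilon}\le w_{n-1}/w_n\le e^\epsilon$, we have $K_\epsilon(i,i)\le e^{\epsilon|i|}$. By Cauchy–Schwarz,
$$|K_\epsilon(i+1,j+1)-K_\epsilon(i,j)|\le(e^\epsilon-1)\sqrt{K_\epsilon(i,i)K_\epsilon(j,j)}.$$
Along a subsequence $\epsilon\to0$, the kernels therefore converge pointwise to a shift-invariant kernel. By Herglotz's theorem, the limit is $\hat\mu(i-j)$ for a symmetric probability measure $\mu$. By (5),
$$\sum_nw_n\,G_H(x_n,x_{n+k})\longrightarrow C_k(\mu).$$
The cone $\mathcal K_r$ is closed and convex, so $C_k(\mu)\in\mathcal K_r$ for all $k\ge1$.

We claim that $\mu$ is not the point mass at $0$. If there is no fixed point, compactness gives $\inf_n\|u_n-u_{n+1}\|>0$. Thus $\|u_n-u_{n+1}\|^2\ge c\|u_n\|^2$ for some $c>0$, and averaging gives $2-2\hat\mu(1)\ge c$. If there is a fixed point $z$, then
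$$\sum_nw_n\,G_H(x_n,z)\longrightarrow[\hat\mu(m-m')]_{m,m'\in S}.$$
This limit lies in $\mathcal K_r$ with $r>1$, so it is not the all-ones matrix. The claim follows in both cases.

Removing any atom at $0$ does not change $C_k(\mu)$. After renormalizing, we obtain an $r$-admissible measure. ∎

**Lemma A.2.** *For every system and dictionary, $\operatorname R_{H,M}\le\Sigma_M(\Lambda)$.*

*Proof.* Suppose that $r=\operatorname R_{H,M}>\Sigma_M(\Lambda)$. Then $1<r\le M=\Sigma_M(0)$, so $r=\Sigma_M(\kappa)$ for some $\kappa\in[0,\Lambda)$.

Fix $x\ne y$ and put $b_n=\|H(x_n)-H(y_n)\|^2$. Each diagonal entry of a Gram matrix is at most its norm. Applying this to the window that ends at $n$ gives
$$(r-1)\,b_n\le\sum_{m=1}^{M-1}b_{n-m}.$$
The sequence $e^{2\kappa n}$ satisfies this relation with equality. By induction,
$$b_n\le e^{2\kappa n}\max_{0\le m<M}b_m\qquad(n\ge0).$$
Since $H$ and $\phi$ are bi-Lipschitz, it follows that $\operatorname{Lip}(\phi^{-n})=O(e^{\kappa n})$. The window that starts at $n$ gives $(r-1)b_n\le\sum_{m=1}^{M-1}b_{n+m}$, and hence $\operatorname{Lip}(\phi^n)=O(e^{\kappa n})$ in the same way. Thus $\Lambda\le\kappa$, a contradiction. ∎

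**Proposition A.1.** *For every aperiodic system and delay set, $\operatorname R^\star_S\ge\min\{r_S,\Sigma_S(\Lambda)\}$. In the smooth setting of Theorem 3.1, polynomial dictionaries suffice.*

This is proved in Appendix B. Taking $S=\{0,\dots,M-1\}$ and using the two lemmas proves Theorem 3.1.

## Appendix B. Proof of Proposition A.1

Fix $0<r<\min\{r_S,\Sigma_S(\Lambda)\}$, and choose $\kappa>\Lambda$ with $\Sigma_S(\kappa)\ge r$. We first build a map into Hilbert space, for which Gram matrices and stable rank are defined as before. We then truncate it.

### B.1 A Finite Filter

**Lemma B.1.** *There is an $r$-admissible measure $d\mu=|\sum_{j=0}^{J}a_je(j\theta)|^2d\theta$, with real $a_j$, such that $\inf_{1\le k\le\infty}\operatorname{tr}C_k(\mu)>0$.*

*Proof.* If $r\le M/2$, take Lebesgue measure. Otherwise choose $r<r'<r''$ and an $r''$-admissible measure $\mu''$. Let
$$\mu'=(1-\epsilon)\mu''+\epsilon\,d\theta.$$
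If $k\notin S-S$, then $C_k(d\theta)=2I$, so $C_k(\mu')\in\mathcal K_{r''}$. For the finitely many positive $k\in S-S$, observation (c) gives $C_k(\mu'')\ne0$. By continuity, $C_k(\mu')\in\mathcal K_{r'}$ for these $k$ when $\epsilon$ is small. Fix such an $\epsilon>0$. Then $\mu'$ is $r'$-admissible, and $\operatorname{tr}C_k(\mu')\ge2\epsilon M$ for $1\le k\le\infty$.

Let $\mu$ be the convolution of $\mu'$ with the Fejér kernel. Then $\hat\mu(n)=w(n)\hat\mu'(n)$, where $w(n)=(1-|n|/J)_+$. Since $w$ is even and $(1/J)$-Lipschitz, (5) gives
$$C_k(\mu)=w(k)\,C_k(\mu')+(1-w(k))\,C_\infty(\mu')+O_S(1/J),$$
uniformly in $k$. The convex combination lies in $\mathcal K_{r'}$ by (a), and its trace is at least $2\epsilon M$. For large $J$, the measure $\mu$ is therefore $r$-admissible, with traces bounded below. Its density is an even nonnegative trigonometric polynomial, so the Fejér–Riesz theorem gives the stated form. ∎

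### B.2 Gaussian Features in an Adapted Metric

This subsection does not use aperiodicity.

**Lemma B.2.** *There is a bi-Lipschitz map $E:\mathbb A\to\mathbb R^{N'}$ such that $\rho(x,y)=\|E(x)-E(y)\|$ satisfies*
$$e^{-\kappa}\rho(x,y)\le\rho(x_1,y_1)\le e^{\kappa}\rho(x,y).\tag{7}$$
*In the smooth setting, $E$ is smooth.*

*Proof.* Choose $\kappa'\in(\Lambda,\kappa)$ and put
$$\rho_\infty(x,y)^2=\sum_{n\in\mathbb Z}e^{-2\kappa'|n|}\|x_n-y_n\|^2.$$
Shifting the index shows that $\rho_\infty$ satisfies (7) with $\kappa'$ in place of $\kappa$. By the definition of $\Lambda$, the terms with $|n|>n_0$ sum to $o(1)\|x-y\|^2$ as $n_0\to\infty$, uniformly in $x$ and $y$. Hence $E(x)=(e^{-\kappa'|n|}x_n)_{|n|\le n_0}$ works for large $n_0$. ∎

Let $\Gamma:\mathbb R^{N'}\to\ell^2$ be the smooth map
$$\Gamma(u)=e^{-\|u\|^2}\Big(\sqrt{2^l/l!}\;u^{\otimes l}\Big)_{l\ge0}.$$
It satisfies $\langle\Gamma(u),\Gamma(v)\rangle=e^{-\|u-v\|^2}$. For $s>0$, put $\Psi_s(x)=\Gamma(E(x)/s)$. These are unit vectors, and
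$$\|\Psi_s(x)-\Psi_s(y)\|^2=g\big(\rho(x,y)^2/s^2\big),\qquad g(u)=2(1-e^{-u}).$$
The function $g$ is increasing and concave, and $\min\{1,u\}\le g(u)\le2\min\{1,u\}$.

**Lemma B.3.** *Consider a sequence along which $s\to0$ and distinct points $x,y$ tend to the same limit $\bar x$. Suppose that the points $\bar x_m$, $m\in S$, are distinct. Let $\Delta$ be the diagonal part of $G_{\Psi_s}(x,y)$. Then $\Delta\in\mathcal K_{\Sigma_S(\kappa)}$ and*
$$G_{\Psi_s}(x,y)=\Delta+o(\operatorname{tr}\Delta).$$

*Proof.* Concavity gives $g(cu)\ge c\,g(u)$ for $0\le c\le1$. By (7) and monotonicity,
$$\Delta[m,m]\ge e^{-2\kappa|m-m'|}\Delta[m',m'].$$
Choosing $m'$ at the largest entry and summing over $m$ proves the first assertion.

For $m\ne m'$, the $(m,m')$ entry of $G_{\Psi_s}(x,y)$ is a mixed second difference of the function $v\mapsto e^{-\|v\|^2/s^2}$. It is taken over a parallelogram with side lengths $\rho(x_m,y_m)$ and $\rho(x_{m'},y_{m'})$. This parallelogram shrinks to the nonzero point $E(\bar x_m)-E(\bar x_{m'})$. Outside any neighborhood of the origin, the Hessian of the function tends uniformly to zero as $s\to0$. The entry is therefore $o(\rho(x,y)^2)$. Finally, $\operatorname{tr}\Delta$ is eventually at least a fixed positive multiple of $\rho(x,y)^2$. ∎

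### B.3 Combining the Scales

With the filter of Lemma B.1, define
$$\Phi_s(x)=\sum_{j=0}^Ja_j\Psi_s(x_j).$$
Write $C_k=C_k(\mu)$ and $b_s=\min\{1,\rho(x,y)^2/s^2\}$. By Lemma B.1, (7) and the bounds on $g$, there are $c_1,c_2>0$, independent of $s,x,y,k$, such that
$$\operatorname{tr}C_k\ge c_1\quad(1\le k\le\infty),\qquad c_1b_s\le\operatorname{tr}G_{\Psi_s}\le c_2b_s,\qquad\operatorname{tr}G_{\Phi_s}\le c_2b_s.\tag{8}$$

For an integer $n\ge2$ and $0<t<1$, set $s_*=t^{n^2+1}$ and
$$H_t=\Phi_t\oplus\Phi_{t^2}\oplus\dots\oplus\Phi_{t^{n^2}}\oplus\sqrt n\,\Psi_{s_*}.$$
This map is bi-Lipschitz, the lower bound coming from its last block. Its Gram matrix is
$$G=\sum_{i=1}^{n^2}G_i+nG_*,\qquad G_i=G_{\Phi_{t^i}}(x,y),\quad G_*=G_{\Psi_{s_*}}(x,y).$$
The weight $n$ makes the last block large compared with one filtered block, and small compared with all of them together.

We claim that, for fixed $n$,
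$$\liminf_{t\to0}\operatorname R_{H_t,S}\ge\frac r{1+r\gamma},\qquad\gamma=\frac{c_2}{c_1(n-1)}.\tag{9}$$
Take any sequence $t\to0$ and any pairs $x\ne y$ depending on $t$. It suffices to find a subsequence along which
$$G=A+B+o(\operatorname{tr}A),\qquad0\ne A\in\mathcal K_r,\qquad B\succeq0,\qquad\operatorname{tr}B\le\gamma\operatorname{tr}A.\tag{10}$$
Indeed, (10) gives $\operatorname{tr}G\ge(1-o(1))\operatorname{tr}A$ and $\|G\|\le(1/r+\gamma+o(1))\operatorname{tr}A$.

Two model computations identify the limits that occur. Let $(\varepsilon_l)$ be orthonormal and put $U_m=\sum_ja_j\varepsilon_{m+j}$. Then $\langle U_m,U_{m'}\rangle=\hat\mu(m-m')$, so the vectors $U_m-U_{m+k}$ have Gram matrix $C_{|k|}$. If $(U'_m)$ is a copy in an orthogonal subspace, the vectors $U_m-U'_m$ have Gram matrix $C_\infty$.

Pass to a subsequence with $x\to\bar x$ and $y\to\bar y$. Only finitely many iterates of $x$ and $y$ enter $G$. At each of our scales, the features of points with distinct limits are asymptotically orthogonal. By aperiodicity, the points $\bar x_l$ are distinct, and so are the points $\bar y_l$.

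*Case 1: $\bar y$ is not on the orbit of $\bar x$.* At each scale, all the features involved are asymptotically orthonormal. Hence $G\to n^2C_\infty+2nI\in\mathcal K_r$, and (10) holds with $B=0$.

In the remaining cases, $\bar y=\bar x_k$ for a unique $k\in\mathbb Z$. Put $\eta=\rho(x_k,y)$. Pass to a subsequence along which $\eta/t^i$ converges in $[0,\infty]$ for each $1\le i\le n^2$. Call $i$ *coarse* if the limit is $0$, *fine* if it is $\infty$, and *exceptional* otherwise. At most one index is exceptional.

By (7), $\rho(x_{k+l},y_l)$ is comparable to $\eta$ for every fixed $l$. At a fine index, all the features are thus asymptotically orthonormal, and $G_i\to C_\infty$. At a coarse index, $\Psi_{t^i}(y_l)-\Psi_{t^i}(x_{k+l})\to0$.

*Case 2: $k\ne0$.* At every coarse index, $G_i\to C_{|k|}$. Let $A$ be the sum of the limits at the coarse and fine indices. Then $A\in\mathcal K_r$ and $\operatorname{tr}A\ge c_1(n^2-1)$. Let $B$ be $nG_*$ plus the exceptional $G_i$, if there is one. By (8), $\operatorname{tr}B\le c_2(n+1)$. This proves (10).

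*Case 3: $k=0$.* Now $\eta=\rho(x,y)>0$. Put $b=\min\{1,\eta^2/s_*^2\}$. By Lemma B.3 and (8),
$$G_*=\Delta+o(b),\qquad\Delta\in\mathcal K_r,\qquad\operatorname{tr}\Delta\ge c_1b.$$
The filtered blocks behave as follows.

* At a coarse index, $\operatorname{tr}G_i\le c_2\eta^2/t^{2i}$. This is both $o(1)$ and $o(\eta^2/s_*^2)$, so $G_i=o(b)$.
* If a fine index exists, then $b=1$ eventually. Thus $G_i=C_\infty+o(b)$ at each fine index.
* At an exceptional index, $\operatorname{tr}G_i\le c_2b$, because $t^i\ge s_*$.

Let $A$ be $n\Delta$ plus one copy of $C_\infty$ for each fine index. Let $B$ be the exceptional $G_i$, or zero if there is none. Then $\operatorname{tr}A\ge c_1nb$ and $\operatorname{tr}B\le c_2b$, so (10) holds.

This proves (9). Taking $n$ large and then $t$ small gives maps whose stable rank is at least $r$ minus any prescribed positive amount.

### B.4 Finitely Many Basis Functions

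Fix $H_t$, and let $\ell>0$ be its lower Lipschitz constant. Suppose that $\operatorname{Lip}(H-H_t)\le\epsilon\ell$ with $\epsilon<1$. Then $H$ is bi-Lipschitz, and each matrix $Z=X-Y$ changes by at most $\epsilon\|Z\|_F$ in Frobenius norm. Since $\|Z\|\ge\|Z\|_F/\sqrt M$, it follows that $\operatorname R_{H,S}\to\operatorname R_{H_t,S}$ as $\epsilon\to0$.

The finite coordinate projections of $\ell^2$ converge to the identity uniformly on compact sets. Applying this to the range of the derivative of $\Gamma$ shows that the finite truncations of $\Gamma$ converge to it in Lipschitz seminorm on every ball. Substituting them for $\Gamma$ gives finite dictionaries $H$ with $\operatorname{Lip}(H-H_t)\to0$.

In the smooth setting these dictionaries are smooth. Extend them smoothly to $\mathbb R^N$, and approximate them by polynomials in the $C^1$ norm on a ball containing $\mathbb A$. This again gives convergence in Lipschitz seminorm.

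Letting $r$ increase to $\min\{r_S,\Sigma_S(\Lambda)\}$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.2 (Size of the Ceiling)

Here $S=\{0,\dots,M-1\}$ and $M$ is large. By (5),
$$\operatorname{tr}C_k(\mu)=4M\int\sin^2(\pi k\theta)\,d\mu,\qquad\|C_k(\mu)\|=4\sup_f\int|f|^2\sin^2(\pi k\theta)\,d\mu.\tag{11}$$
The supremum is over $f=\sum_{m=0}^{M-1}c_me(m\theta)$ with $\int|f|^2d\theta=1$.

### C.1 Upper Bound

Let $\mu$ be $r$-admissible, and put $v(k)=\int\sin^2(\pi k\theta)\,d\mu$. By (11) and the Fejér–Riesz theorem,
$$\int U(\theta)\sin^2(\pi k\theta)\,d\mu\le\frac Mr\,v(k)\int U\,d\theta\tag{12}$$
for every nonnegative trigonometric polynomial $U$ of degree less than $M$.

Let $K=\lfloor M/2\rfloor\ge4$, and let $k_0$ maximize $v$ on $\{1,\dots,K\}$. Then $v(k_0)\ge v(1)>0$. Let $W$ be the multiple of
$$\Big|\sum_{l=1}^K\sin\Big(\frac{\pi l}{K+1}\Big)e(l\theta)\Big|^2$$
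that has integral $1$. It is even and has degree $K-1$. The coefficient vector above is an eigenvector of the path on $K$ vertices, with eigenvalue $2\cos(\pi/(K+1))$. Therefore
$$\int W(\theta)\sin^2(\pi\theta)\,d\theta=\sin^2\frac\pi{2(K+1)}\le\frac{\pi^2}{4K^2}.$$
The addition formula, the evenness of $W$ and the inequality $|\sin ku|\le k|\sin u|$ now give
$$\int W(\theta-s)\cos^2(\pi k\theta)\,d\theta\le\psi_k(s):=\cos^2(\pi ks)+\frac{\pi^2k^2}{4K^2}.\tag{13}$$

Let $k(s)$ be the least minimizer of $\psi_k(s)$ over $1\le k\le K$, and put
$$D(\theta)=\int_{\mathbb T}W(\theta-s)\cos^2(\pi k(s)\theta)\,ds.$$
Since $\sin^2+\cos^2=1$, we have the identity
$$\sin^2(\pi k_0\theta)=\int_{\mathbb T}\big[W(\theta-s)\sin^2(\pi k_0\theta)\big]\sin^2(\pi k(s)\theta)\,ds+D(\theta)\sin^2(\pi k_0\theta).$$
Both $D$ and the bracket are nonnegative trigonometric polynomials in $\theta$ of degree at most $2K-1<M$. Integrate the identity against $\mu$ and apply (12) to each term. Using $v(k(s))\le v(k_0)$, we obtain
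$$v(k_0)\le\frac Mr\,v(k_0)\Big(\frac12+\int D\,d\theta\Big).$$
With (13), this yields
$$r\le\frac M2+M\int_{\mathbb T}\min_{1\le k\le K}\psi_k(s)\,ds.\tag{14}$$

To bound the integrand, use Dirichlet's theorem to write $s=a/q+\xi$, where $\gcd(a,q)=1$, $q\le\sqrt K$ and $|\xi|\le1/(q\sqrt K)$.

If $q$ is even, then $a$ is odd. The choice $k=q/2$ gives
$$\psi_k(s)\le\frac{\pi^2q^2\xi^2}4+\frac{\pi^2q^2}{16K^2}\le\frac{5\pi^2}{16K}.$$

If $q$ is odd, let $\sigma\in\{\pm1\}$ satisfy $\xi=\sigma|\xi|$. For $k$ in the residue class defined by $ka\equiv(q-\sigma)/2\pmod q$, we have
$$\frac{\psi_k(s)}{\pi^2}\le\Big(\frac1{2q}-k|\xi|\Big)^2+\frac{k^2}{4K^2}=\beta(k-k_*)^2+\frac1{4q^2(1+4K^2\xi^2)},$$
where
$$\beta=\xi^2+\frac1{4K^2},\qquad k_*=\frac{|\xi|}{2q\beta}\le\frac K{2q}.$$
Choose the member $k$ of this class that lies in $(k_*,k_*+q]$. Then $1\le k\le K/2+\sqrt K\le K$, and $\beta(k-k_*)^2\le\beta q^2\le5/(4K)$.

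Now sum over the fractions with odd denominators, using $\int_{\mathbb R}(1+4K^2\xi^2)^{-1}d\xi=\pi/(2K)$ and (3):
$$\int_{\mathbb T}\min_k\psi_k(s)\,ds\le\frac{5\pi^2}{4K}+\frac{\pi^3}{8K}\sum_{\substack{q\le\sqrt K\\q\text{ odd}}}\frac{\varphi(q)}{q^2}=\frac{\pi\log K}{4K}+O\Big(\frac1K\Big).$$
Substituting in (14) gives $r\le M/2+\frac\pi2\log M+O(1)$.

### C.2 Lower Bound

At a fraction with odd denominator, $\sin^2(\pi k\theta)$ stays away from $1$ for every $k$. This leaves room to add a small atom there without increasing the norm in (11) beyond $4$. Put
$$L=\frac M{\log M},\qquad q_0=2\log M,\qquad w=\frac{\pi^2}{4(M+2L)},$$
and define
$$\nu=\sum_{\substack{q_0\le q\le\sqrt L\\q\text{ odd}}}\ \sum_{\substack{a\bmod q\\\gcd(a,q)=1}}\frac w{q^2}\,\delta_{a/q},\qquad\mu=d\theta+\nu.$$
The measure $\mu$ is symmetric and has no atom at $0$. Normalizing it does not affect the ratios $\operatorname{tr}C_k/\|C_k\|$.

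Let $f$ be as in (11). The large sieve (2) gives
$$\int|f|^2d\nu\le\frac w{q_0^2}(M+L)\le\frac{\pi^2}{16\log^2M}.\tag{15}$$
We claim that, for $1\le k<M$,
$$\int|f|^2\sin^2(\pi k\theta)\,d\mu\le1.\tag{16}$$

Suppose first that $k\le L$. For odd $q$, the number $ka/q$ is at distance at least $1/(2q)$ from $\frac12+\mathbb Z$. Hence
$$\tan^2(\pi ka/q)\le\cot^2\frac\pi{2q}\le\frac{4q^2}{\pi^2}.$$
Apply (2) to $f(\theta)(1+e(k\theta))/2$, which has $M+k$ coefficients and modulus $|f(\theta)\cos(\pi k\theta)|$. Summing over the atoms of $\nu$, we get
$$\int|f|^2\sin^2(\pi k\theta)\,d\nu\le\frac1{M+2L}\sum_{a/q}|f(a/q)|^2\cos^2(\pi ka/q)\le\int|f|^2\cos^2(\pi k\theta)\,d\theta.$$
Adding the Lebesgue part proves (16).

Suppose next that $L<k<M$. The paths in (6) have at most $j=\lceil M/k\rceil\le\log M+1$ vertices. Therefore
$$\int|f|^2\sin^2(\pi k\theta)\,d\theta\le1-\sin^2\frac\pi{2(j+1)}\le1-\frac1{(\log M+2)^2}.$$
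Since $\pi^2<16$, adding (15) proves (16) for large $M$.

By (11) and (16), for $1\le k<M$,
$$\frac{\operatorname{tr}C_k}{\|C_k\|}\ge M\int\sin^2(\pi k\theta)\,d\mu=\frac M2\big(1+\nu(\mathbb T)-\hat\nu(k)\big).$$
Equations (3) and (4) give, uniformly in these $k$,
$$\nu(\mathbb T)=w\Big(\frac2{\pi^2}\log M+O(\log\log M)\Big),\qquad|\hat\nu(k)|=O(w\log\log M).$$
Since $Mw=\pi^2/4+O(1/\log M)$, the ratio is at least $M/2+\frac14\log M-O(\log\log M)$.

Finally, let $k\ge M$. Then $\int|f|^2\sin^2(\pi k\theta)\,d\theta=1/2$, so (11) and (15) give $\|C_k\|\le3$. Also $\operatorname{tr}C_k\ge2M$. The ratio is therefore at least $2M/3$, which exceeds the required bound for large $M$. ∎

## Appendix D. Proof of Theorem 3.3 (Periodic Orbits)

If $x$ has period $p\ge2$ and $y=\phi(x)$, then $X-Y$ is nonzero and has at most $p$ distinct rows. Its stable rank is at most its rank, and so at most $p$. Together with Lemma A.2, this proves the upper bound.

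For the lower bound, put $q=\min\{M,p\}$ and fix $\kappa>\Lambda$. Consider the map $\Psi_s$ of Section B.2 with the delays $\{0,\dots,q-1\}$. Any $q$ consecutive points of an orbit are distinct. Let $s\to0$ along a sequence, with pairs $x\ne y$ converging to $\bar x,\bar y$.

If $\bar x=\bar y$, Lemma B.3 applies. If $\bar x\ne\bar y$, then $\|X-Y\|_F^2\to2q$. Moreover, each of $X$ and $Y$ has asymptotically orthonormal rows, so $\limsup\|X-Y\|^2\le4$. By compactness, these two cases give
$$\liminf_{s\to0}\operatorname R_{\Psi_s,q}\ge\min\{q/2,\Sigma_q(\kappa)\}.$$
Truncating as in Section B.4 and letting $\kappa\downarrow\Lambda$ yields $\operatorname R^\star_q\ge\min\{q/2,\Sigma_q(\Lambda)\}$.

Now cover $\{0,\dots,M-1\}$ by subintervals $I$ of length $q$, using each index at most twice. For any dictionary $H$, each row block $Z_I$ of the $M$-delay matrix $Z=X-Y$ is the $q$-delay matrix of a shifted pair. Hence
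$$\|Z\|^2\le\sum_I\|Z_I\|^2\le\frac{\sum_I\|Z_I\|_F^2}{\operatorname R_{H,q}}\le\frac{2\|Z\|_F^2}{\operatorname R_{H,q}}.$$
It follows that $\operatorname R^\star_M\ge\frac12\min\{q/2,\Sigma_q(\Lambda)\}$.

It remains to check that both $q/2$ and $\Sigma_q(\Lambda)$ are at least $\frac12\min\{p,\Sigma_M(\Lambda)\}$. This is clear for $q/2$, and for $\Sigma_q(\Lambda)$ when $q=M$. Suppose that $q=p$. If $e^{-2p\Lambda}\ge1/2$, then $\Sigma_p(\Lambda)\ge p/2$. Otherwise,
$$\Sigma_p(\Lambda)\ge\frac1{2(1-e^{-2\Lambda})}\ge\frac12\Sigma_M(\Lambda).\qquad∎$$

## Appendix E. Proof of Theorem 3.4 (Uneven Delays)

The comparisons between $\operatorname R^\star_S$ and $r_S$ are Lemma A.1 and Proposition A.1. The lower bound on $r_S$ follows from (6).

For the upper bounds, let $\mu$ be $r$-admissible for $S$. Both bounds are at least $M/2$, so we may assume $r>M/2$.

*The progression bound.* Let $S$ contain a progression of length $j$ and difference $d\ge1$. Let $\mu'$ be the image of $\mu$ under $\theta\mapsto d\theta$. By observation (c), $\mu'$ is not the point mass at $0$.

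For the delays $\{0,\dots,j-1\}$, the matrix $C_k(\mu')$ is a principal submatrix of $C_{dk}(\mu)$. The latter has constant diagonal, so $C_k(\mu')\in\mathcal K_{rj/M}$. Removing any atom at $0$ and renormalizing gives $rj/M\le r_j$.

*The bound $(2M+2)/3$.* Since $M\ge2$, we may also assume $r\ge2$. Put $V(k)=1-\hat\mu(k)$. For distinct $m,m'\in S$ and $k=m-m'$, equation (5) gives
$$C_k[m,m]=2V(k),\qquad C_k[m,m']=V(2k)-2V(k).$$
Test $C_k$ on the unit vector with entries $1/\sqrt2$ and $-1/\sqrt2$ at $m$ and $m'$. This gives $4V(k)-V(2k)\le2MV(k)/r$, that is,
$$V(2k)\ge\Big(4-\frac{2M}r\Big)V(k).\tag{17}$$
The inequality also holds for $k=0$, and its coefficient is positive.

Positive definiteness of $\hat\mu$ gives
$$\sum_{m,m'\in S}V(2(m-m'))\le M^2.$$
By observation (a), $\|C_\infty\|\le2M/r$, so
$$\sum_{m,m'\in S}V(m-m')=M^2-\tfrac12\mathbf 1^*C_\infty\mathbf 1\ge M^2\Big(1-\frac1r\Big).$$
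Summing (17) over all $m,m'\in S$ therefore yields $1\ge(4-2M/r)(1-1/r)$. Rearranging,
$$2M\ge3r-1-\frac1{r-1}\ge3r-2,$$
as required.

Finally, if $S$ has no three-term progression, then $j=2$ and $r_S\ge2M/3$. If also $\Lambda\max S\le1/5$, then $\Sigma_S(\Lambda)\ge e^{-2/5}M>2M/3$. This proves the last assertion. ∎
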